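# An exact formula for the partial second-order subdifferential of generic maximum functions

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J52, 49J53, 90C31.

*Key words and phrases.* Extended partial second-order subdifferential, maximum function, non-unique multipliers, chain rule, genericity.

## Abstract

We compute the extended partial second-order subdifferential of a finite maximum of smooth functions at points where the multiplier need not be unique. The formula covers all directions. It holds under a rank condition on first and second derivatives which generic data satisfy at every point. The usual chain rule fails on an open set of data. In nonzero directions it is corrected by one constraint: at most $d$ indices may carry a positive multiplier or a negative second-order multiplier, where $d$ is the number of decision variables. Consequences are drawn for moving sets under the Mangasarian–Fromovitz condition and for full stability. For generic data and nonzero directions, we also prove an exact chain rule for all finite convex outer functions admitting a smooth reduction, including the maximum eigenvalue.

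## 1 Introduction

Mordukhovich's second-order subdifferential, the coderivative of the subgradient mapping, is a basic dual tool of stability theory. If a function $\varphi(x,y)$ depends on a parameter $x\in\mathbb R^n$ and a decision $y\in\mathbb R^d$, the relevant object is the coderivative of $(x,y)\mapsto\partial_y\varphi(x,y)$. It is called the *extended partial second-order subdifferential* in [13]. It characterizes full stability of minimizers [11], and it enters Lipschitz criteria and optimality conditions for hierarchical problems with lower level
$$S(x):=\{y\mid 0\in\partial_y\varphi(x,y)\}.$$
Upper estimates turn the stability criteria into sufficient conditions. To retain their necessity one needs an exact formula.

For a composition $\varphi=\theta\circ g$, the natural candidate at a point $p=(x,y)$, a subgradient $s$ and a direction $u$ is
$$\bigcup_{\lambda\in\partial\theta(g(p)),\ \nabla_y^Tg(p)\lambda=s}\Big[\nabla\langle u,\nabla_y^Tg(\cdot)\lambda\rangle(p)+\nabla^Tg(p)\,\partial^2\theta(g(p),\lambda)(\nabla_yg(p)u)\Big].\tag{1}$$
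Mordukhovich and Rockafellar [13] proved this chain rule for polyhedral $\theta$ under a second-order qualification condition. Emich and Henrion [2] made it explicit for $\varphi=\max_i g_i$. There the condition is that the active partial gradients $\nabla_yg_i$ be *graphically linearly independent*, that is, affinely independent. For general polyhedral $\theta$ it amounts to nondegeneracy with respect to $y$ [14]. In particular, it forces the multiplier to be unique.

Without parameters, nondegeneracy holds everywhere for generic data. With parameters this is false: degenerate points occur in generic one-parameter families and survive all small perturbations [10]. Less is known at such points. Upper estimates for normal cone mappings were obtained under calmness conditions in [7, 12]. Regular coderivatives and graphical derivatives with non-unique multipliers were computed in [8] and [5]. The closest exact result for the limiting coderivative is due to Gfrerer and Outrata [6], who treat parameter-free inequality systems under conditions of 2-regularity type. We are not aware of an exact formula covering the degenerate points of generic families.

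This paper gives such a formula for finite maxima, with any number of parameters, variables and functions (Theorem 7). As in [6], second derivatives compensate for the dependence of gradients. Our condition, however, holds *at all points simultaneously* for generic data (Proposition 5). The answer differs from (1) on an open set of data. For $u\ne0$ the difference is a cardinality bound of Carathéodory type, and for $u=0$ a second family of normals has to be included. Section 4 identifies the general principle for reducible convex $\theta$, generic $g$ and $u\neq0$: the rule (1) becomes exact if $\partial^2\theta$ is generated only from subgradients lying in faces of dimension less than $d$ (Theorem 15).

## 2 Basic concepts and notation

We write $T_C$, $\hat N_C$ and $N_C$ for the contingent, Fréchet normal and Mordukhovich normal cones to a set $C$, and $D^*$ for the Mordukhovich coderivative (see [17]). The subspace parallel to the affine hull of $C$ is $\operatorname{par}C$. The $e_i$ are the canonical unit vectors.

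Throughout, $\theta:\mathbb R^m\to\mathbb R$ is convex, $g:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ is of class $\mathcal C^2$, $d\geq1$, and $\varphi=\theta\circ g$. For $p=(x,y)$ let $B(p):=\nabla_y^Tg(p)$, with columns $b_i(p)=\nabla_yg_i(p)$. Then $\partial_y\varphi(p)=B(p)\partial\theta(g(p))$. We put
$$\Lambda(p,s):=\{\lambda\in\partial\theta(g(p))\mid B(p)\lambda=s\},\qquad H_\alpha(p)u:=\nabla\langle u,B(\cdot)\alpha\rangle(p)\in\mathbb R^{n+d}.$$
Genericity will refer to the perturbations
$$g^q(x,y):=g(x,y)+q_0+q_1y,\qquad q=(q_0,q_1)\in\mathbb R^m\times\mathbb R^{m\times d}.$$

**Definition 1.** For $s\in\partial_y\varphi(p)$ and $u\in\mathbb R^d$ let
$$\hat\partial^2_y\varphi(p,s)(u):=\{w\mid(w,-u)\in\hat N_{\operatorname{gr}\partial_y\varphi}(p,s)\}.$$
The *extended partial second-order subdifferential* $\tilde\partial_y^2\varphi(p,s)(u)$ consists of all limits of elements $w^k\in\hat\partial^2_y\varphi(p^k,s^k)(u^k)$ with $(p^k,s^k,u^k)\to(p,s,u)$. The same constructions applied to $\operatorname{gr}\partial\theta$ define $\hat\partial^2\theta$ and $\partial^2\theta$.

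The next notion is a version of Shapiro's decomposability [18].

**Definition 2.** The function $\theta$ is *reducible* if around each $z$ it has the form
$$\theta=\max_{\mu\in D}\ell_\mu,\qquad \ell_\mu:=\xi+\langle\mu,\Xi\rangle.$$
Here $D\subseteq\mathbb R^k$ ($k\ge0$) is compact and convex with nonempty interior, $\xi$ and $\Xi$ are of class $\mathcal C^\infty$, $\Xi(z)=0$, and $\nabla\Xi(z)$ is surjective.

Finite polyhedral functions are reducible with affine $\xi$ and $\Xi$. In general, for $z'$ near $z$,
$$\partial\theta(z')=\{\nabla\ell_\mu(z')\mid\mu\in D,\ \Xi(z')\in N_D(\mu)\}.\tag{2}$$
Thus $\mu\mapsto\lambda=\nabla\ell_\mu(z)$ is an affine bijection of $D$ onto $\partial\theta(z)$, and $Q_z(\lambda):=\nabla^2\ell_\mu(z)$ is affine in $\lambda$. We call $g$ *jointly nondegenerate* at $p$ if
$$\ker\nabla^Tg(p)\cap\operatorname{par}\partial\theta(g(p))=\{0\}.\tag{3}$$
This involves the full Jacobian and does not imply uniqueness of multipliers. For a reduction at $g(p)$, it means that $\nabla(\Xi\circ g)(p)$ is surjective. By (2), it persists under small changes of $g(p)$ and $\nabla g(p)$.

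We need the following description of Fréchet normals. Related formulae appear in [5, 6, 8].

**Lemma 3.** *Let $\theta$ be reducible. Then*
$$\hat\partial^2\theta(z,\lambda)(\zeta)=\begin{cases}Q_z(\lambda)\zeta+T_{\partial\theta(z)}(\lambda)&\text{if }\lambda\text{ minimizes }\langle\zeta,\cdot\rangle\text{ on }\partial\theta(z),\\ \emptyset&\text{otherwise.}\end{cases}\tag{4}$$
*If $g$ is jointly nondegenerate at $p$, then*
$$\hat\partial_y^2\varphi(p,s)(u)=\bigcap_{\lambda\in\Lambda(p,s)}\Big[H_\lambda(p)u+\nabla^Tg(p)\,\hat\partial^2\theta(g(p),\lambda)(B(p)^Tu)\Big].\tag{5}$$

*Proof.* It suffices to prove (5) with $\hat\partial^2\theta$ replaced by the right-hand side of (4), because (4) is then the case $n=0$, $g=\mathrm{id}$. Take a reduction at $z=g(p)$ and put $\Phi:=\Xi\circ g$ and $\sigma_\mu:=\nabla_y(\ell_\mu\circ g)$. For $\lambda=\nabla\ell_\mu(z)$ let
$$h_\mu:=\nabla\langle u,\sigma_\mu\rangle(p)=H_\lambda(p)u+\nabla^Tg(p)Q_z(\lambda)B(p)^Tu.$$
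We must show that $(w,-u)$ is a Fréchet normal if and only if
$$\langle u,\sigma_{\mu}(p)-s\rangle\ge0\ \ \forall\mu\in D,\qquad w-h_\mu\in\nabla^T\Phi(p)T_D(\mu)\ \ \forall\mu\in D\text{ with }\sigma_\mu(p)=s.\tag{6}$$

Let $(w,-u)$ be a Fréchet normal. The first condition holds because the graph contains the convex set $\{p\}\times\partial_y\varphi(p)$. The graph also contains $(p',\sigma_\mu(p'))$ whenever $p'$ is near $p$ and $\Phi(p')\in N_D(\mu)$. So if $\sigma_\mu(p)=s$, then $w-h_\mu$ is a Fréchet normal to $\Phi^{-1}(N_D(\mu))$ at $p$. By [17, Exercise 6.7], this is the second condition.

Conversely, assume (6) and let $(p^k,s^k)\to(p,s)$ in the graph. Write $s^k=\sigma_{\mu^k}(p^k)$ with $\Phi(p^k)\in N_D(\mu^k)$. Along a subsequence, $\mu^k\to\mu$ with $\sigma_\mu(p)=s$. Then
$$\langle u,s^k-s\rangle\ge\langle u,\sigma_{\mu^k}(p^k)-\sigma_{\mu^k}(p)\rangle=\langle h_\mu,p^k-p\rangle+o(\|p^k-p\|).$$
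Write $w-h_\mu=\nabla^T\Phi(p)\nu$ with $\nu\in T_D(\mu)$. All cluster points of $\Phi(p^k)/\|\Phi(p^k)\|$ lie in $N_D(\mu)$, whence
$$\langle w-h_\mu,p^k-p\rangle=\langle\nu,\Phi(p^k)\rangle+o(\|p^k-p\|)\le o(\|p^k-p\|).$$
The two estimates show that $(w,-u)$ is a Fréchet normal. □

## 3 A formula for a finite maximum of smooth functions

In this section $\theta(z)=\max_iz_i$, so that $\varphi=\max_ig_i$. Let $I(p)$ be the set of active indices, and put
$$Z_J:=\Big\{\eta\in\mathbb R^m\ \Big|\ \sum_i\eta_i=0,\ \operatorname{supp}\eta\subseteq J\Big\},\qquad N(\eta):=\{i\mid\eta_i<0\}.$$
Condition (3) says that $\nabla^Tg(p)$ is injective on $Z_{I(p)}$. In that case, by Lemma 3, $w\in\hat\partial_y^2\varphi(p,s)(u)$ if and only if
$$\langle b_i(p)-s,u\rangle\ge0\quad\forall i\in I(p)\tag{7}$$
and
$$\forall\lambda\in\Lambda(p,s)\ \ \exists\eta\in Z_{I(p)}:\quad w=H_\lambda(p)u+\nabla^Tg(p)\eta,\quad N(\eta)\subseteq\operatorname{supp}\lambda.\tag{8}$$

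For $\emptyset\ne J\subseteq I(p)$ define
$$A_J(p):=Z_J\cap\ker B(p),\qquad U_J(p):=(B(p)Z_J)^\perp.$$
These are the affine dependencies among the $b_i(p)$, $i\in J$, and the normals to their affine hull.

**Definition 4.** Condition $(G_J)$ holds at $p$ if, for bases $\{\alpha^l\}$ of $A_J(p)$ and $\{u^j\}$ of $U_J(p)$, the vectors
$$(\nabla g_i(p),1)\ \ (i\in I(p)),\qquad (H_{\alpha^l}(p)u^j,0)\ \ (\text{all }j,l)$$
are linearly independent. *Second-order graphical linear independence* holds at $(p,s)\in\operatorname{gr}\partial_y\varphi$ if $(G_J)$ holds for every $J\subseteq I(p)$ with $s\in\operatorname{conv}\{b_i(p)\mid i\in J\}$.

Under the assumption of [2], all $A_J(p)$ are trivial and the condition is satisfied. In basis-free form, $(G_J)$ states that the system
$$\nabla^Tg(p)\eta+\sum_iH_{e_i}(p)v_i=0,\qquad\eta\in Z_{I(p)},\tag{9}$$
has only the zero solution. Here $V=(v_1,\dots,v_m)$ ranges over the matrices with columns in $U_J(p)$ and rows in $A_J(p)$. For fixed index sets, all these requirements are homogeneous linear equations in $(\eta,V)$. Their coefficients depend continuously on the first two derivatives of $g$. Since active sets can only shrink under small perturbations, $(G_J)$ persists under small changes of $p$ and $\mathcal C^2$-small changes of $g$, as long as $J$ remains active.

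**Proposition 5.** *If $g$ is of class $\mathcal C^\infty$, then for almost all $q$ the mapping $g^q$ satisfies $(G_J)$ at every $p$ for every nonempty set $J$ of active indices. The mappings having this property at all points of a given compact set are open and dense in $\mathcal C^2$.*

*Proof.* Fix $\emptyset\neq J\subseteq I\subseteq\{1,\dots,m\}$ and $r\geq0$. The pairs $(z,B)$ for which the $z_i$, $i\in I$, coincide and $\dim BZ_J=r$ form a smooth manifold. The tangent space to the linear maps of fixed rank consists of the maps sending the kernel into the range. Hence the normal space to our manifold consists of the pairs $(\eta,V)$ with $\eta\in Z_I$, columns of $V$ in $(BZ_J)^\perp$, and rows of $V$ in $Z_J\cap\ker B$.

By (9), $(G_J)$ therefore follows from transversality of $p\mapsto(g(p),B(p))$ to these finitely many manifolds. The mapping $(q,p)\mapsto(g^q(p),\nabla_y^Tg^q(p))$ is a submersion, so the parametric transversality theorem [9, Chapter 3] gives the first assertion. Density follows by smoothing. Openness follows from persistence and compactness. □

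Condition $(G_J)$ allows us to prescribe the active set and, at the same time, the positions of the partial gradients across their affine hull.

**Lemma 6.** *Let $(G_J)$ hold at $p$ and let $J\subseteq J'\subseteq I(p)$. Let $W$ be a matrix whose $r\ge0$ rows are linearly independent elements of $U_J(p)$, and let $\gamma_i\in\mathbb R^r$ for $i\in J$. Then, for $\varepsilon\downarrow0$, there are $p^\varepsilon\to p$, $W^\varepsilon\to W$ and $c^\varepsilon\in\mathbb R^r$ with*
$$I(p^\varepsilon)=J',\qquad W^\varepsilon b_i(p^\varepsilon)-c^\varepsilon=\varepsilon\gamma_i\quad\forall i\in J.$$

*Proof.* The $\mathcal C^1$ mapping
$$(p',t,W',c)\mapsto\big((g_i(p')-t)_{i\in I(p)},\ (W'b_i(p')-c)_{i\in J}\big)$$
vanishes at $(p,\varphi(p),W,Wb_j(p))$, $j\in J$. Let $(\eta,(\nu_i)_{i\in J})$ be orthogonal to the range of its derivative there. The derivatives in $t$, $c$ and $W'$ give
$$\sum\eta_i=0,\qquad\sum\nu_i=0,\qquad\sum\nu_ib_i(p)^T=0.$$
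Put $v_i:=W^T\nu_i$ for $i\in J$ and $v_i:=0$ otherwise. The derivative in $p'$ shows that $(\eta,V)$ solves (9). Thus $\eta=0$ and all $\nu_i=0$, so the mapping is a submersion at this point. Now prescribe the values $0$ on $J'$ and $-\varepsilon$ on $I(p)\setminus J'$ in the first block, and $\varepsilon\gamma_i$ in the second. □

Fix $(\bar p,\bar s)\in\operatorname{gr}\partial_y\varphi$. We abbreviate $I:=I(\bar p)$, $\Lambda:=\Lambda(\bar p,\bar s)$ and $a_i:=b_i(\bar p)-\bar s$. For $u\ne0$ let
$$I_>(u):=\{i\in I\mid\langle a_i,u\rangle>0\},\qquad I_<(u):=\{i\in I\mid\langle a_i,u\rangle<0\}.$$
A pair $(\lambda,\eta)\in\Lambda\times Z_I$ is *admissible for $u$* if
$$\lambda_i=0\ \ \forall i\in I_>(u)\cup I_<(u),\qquad\eta_i\ge0\ \ \forall i\in I_>(u),\qquad\eta_i=0\ \ \forall i\in I_<(u),\tag{10}$$
and
$$\#\{i\mid\lambda_i>0\text{ or }\eta_i<0\}\le d.\tag{11}$$

**Theorem 7.** *Assume second-order graphical linear independence at $(\bar p,\bar s)$.*

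*(a) For $u\ne0$,*
$$\tilde\partial_y^2\varphi(\bar p,\bar s)(u)=\{H_\lambda(\bar p)u+\nabla^Tg(\bar p)\eta\mid(\lambda,\eta)\text{ is admissible for }u\}.$$

*(b) The set $\tilde\partial_y^2\varphi(\bar p,\bar s)(0)$ equals the set of vectors $\nabla^Tg(\bar p)\eta$, where $\eta\in Z_I$ and $N:=N(\eta)$ satisfy at least one of the following conditions:*

- *(i) There are $v\ne0$ and $\lambda$ such that $(\lambda,\eta)$ is admissible for $v$.*
- *(ii) There are a set $R$ with $\{i\mid\eta_i>0\}\subseteq R\subseteq I\setminus N$ and numbers $C_{ij}\ge0$ such that the vectors $c_j:=a_j+\sum_{i\in N}C_{ij}a_i$, $j\in R$, satisfy*
$$0\in\operatorname{conv}\{c_j\mid j\in R\},\qquad\dim\operatorname{span}\{c_j\mid j\in R\}\le d-\#N.$$

*In both parts, the inclusion '$\subseteq$' requires only (3) at $\bar p$.*

*Proof.* **Step 1: '$\subseteq$' in (a).** Let $w^k\in\hat\partial^2_y\varphi(p^k,s^k)(u^k)$ with $(p^k,s^k,u^k,w^k)\to(\bar p,\bar s,u,w)$. For the moment, $u=0$ is allowed. Put $a_i^k:=b_i(p^k)-s^k$. By Carathéodory's theorem there is $\lambda^k\in\Lambda(p^k,s^k)$ such that the $a_i^k$, $i\in\operatorname{supp}\lambda^k$, are affinely independent. Let $\eta^k$ correspond to $\lambda^k$ in (8).

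Along a subsequence, $J:=I(p^k)\subseteq I$ and $T:=\operatorname{supp}\lambda^k$ are constant and $\lambda^k\to\lambda\in\Lambda$. By (3), $\eta^k$ converges to some $\eta\in Z_J$. With $N:=N(\eta)$ we obtain
$$w=H_\lambda(\bar p)u+\nabla^Tg(\bar p)\eta,\qquad\operatorname{supp}\lambda\cup N\subseteq T.$$
Suppose that for infinitely many $k$ there is a unit vector $v^k$ with
$$\langle a_i^k,v^k\rangle\ge0\quad\forall i\in J.\tag{12}$$
Since $\sum\lambda_i^ka_i^k=0$, equality holds in (12) for $i\in T$. A hyperplane in $\mathbb R^d$ contains at most $d$ affinely independent points, so $\#T\le d$. For a cluster point $v$ of the $v^k$ we have $J\cap I_<(v)=\emptyset$ and $T\cap I_>(v)=\emptyset$. Hence $(\lambda,\eta)$ is admissible for $v$. By (7), we may take $v^k=u^k/\|u^k\|$ whenever $u^k\ne0$. This proves '$\subseteq$' in (a).

**Step 2: '$\subseteq$' in (b).** Let $u=0$. If (12) has a unit solution for infinitely many $k$, then (i) holds. If $\eta=0$, then (ii) holds with $R=I$. So we may assume that for all $k$ we have $u^k=0$ and the $a_j^k$, $j\in J$, positively span $\mathbb R^d$. We may also assume that $N$ and $R:=J\setminus N$ are nonempty.

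Fix a large $k$. As $u^k=0$, the vector $\eta^k$ in (8) is the same for all multipliers. Hence every element of $\Lambda(p^k,s^k)$ is positive on $N$. For each $i\in N$, separation gives $v_i$ with
$$\langle v_i,a_j^k\rangle>0\quad\forall j\in J\setminus\{i\}.$$
Positive spanning gives numbers $\mu_j>0$ with $\sum_{j\in J}\mu_ja_j^k=0$. The matrix $M:=(-\langle v_i,a_l^k\rangle)_{i,l\in N}$ has negative off-diagonal entries, and
$$\sum_{l\in N}M_{il}\mu_l=\sum_{j\in R}\mu_j\langle v_i,a_j^k\rangle>0.$$
So $M\operatorname{diag}(\mu_l)$ is strictly diagonally dominant with positive diagonal. By the Neumann series, $M^{-1}$ exists and has nonnegative entries.

Define $P^k:\mathbb R^d\to\mathbb R^N$ by $P^ka:=M^{-1}(\langle v_i,a\rangle)_{i\in N}$. Then
$$P^ka_i^k=-e_i\ \ (i\in N),\qquad C^k_j:=P^ka_j^k\ge0\ \ (j\in R).\tag{13}$$
The mapping $a\mapsto a+\sum_{i\in N}(P^ka)_ia_i^k$ projects onto $\ker P^k$, which has dimension $d-\#N$. It sends $a_i^k$ to $0$ for $i\in N$. For $j\in R$ it sends $a_j^k$ to
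$$c_j^k:=a_j^k+\sum_{i\in N}C^k_{ij}a_i^k.$$
Consequently, the $c_j^k$ positively span $\ker P^k$ and $\sum_{j\in R}\mu_jc_j^k=0$. If the $C_j^k$ stay bounded, passing to the limit along a subsequence gives (ii).

Otherwise, $\|C_{j_0}^k\|\to\infty$ along a subsequence for some $j_0\in R$. By Carathéodory's theorem for cones, $-c^k_{j_0}$ is a nonnegative combination of the $c_j^k$, $j\in R'$, where $R'\subseteq R$ and $\#R'\le d-\#N$. We may take $R'$ constant. Substituting the definition of the $c_j^k$ yields
$$a_{j_0}^k+\sum_{i\in N\cup R'}\beta_i^ka_i^k=0,\qquad\beta^k\ge0,\qquad\beta_i^k\ge C^k_{ij_0}\ \ (i\in N).$$
Divide by $\sum_i\beta_i^k$, which tends to infinity. In the limit we obtain $\lambda'\in\Lambda$ supported in $N\cup R'$, a set with at most $d$ elements.

Moreover, some row of $P^k$ is unbounded. By (13), normalizing this row and passing to a limit gives a unit vector $v$ with $\langle a_i,v\rangle=0$ on $N$ and $\langle a_j,v\rangle\ge0$ on $R$. Since $\sum\lambda_i'a_i=0$, the multiplier $\lambda'$ vanishes on $I_>(v)$. Thus $(\lambda',\eta)$ is admissible for $v$, which is (i).

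**Step 3: '$\supseteq$' in (a).** Let $(\lambda,\eta)$ be admissible for $u$. Put
$$T:=\operatorname{supp}\lambda\cup N(\eta),\qquad J:=T\cup\operatorname{supp}\eta,\qquad E:=\{i\in J\mid\langle a_i,u\rangle=0\}.$$
Then $T\subseteq E$ and $J\setminus E\subseteq I_>(u)$. Both $(G_E)$ and $(G_T)$ hold at $\bar p$, because $E$ and $T$ contain $\operatorname{supp}\lambda$.

Apply Lemma 6 to $E\subseteq J$ with $W=u^T$, $\gamma_i=0$ on $T$ and $\gamma_i=1$ on $E\setminus T$. We obtain $(p',u')$ arbitrarily close to $(\bar p,u)$ and $c'\in\mathbb R$ with
$$I(p')=J,\qquad\langle b_i(p'),u'\rangle=c'\ \ (i\in T),\qquad\langle b_i(p'),u'\rangle>c'\ \ (i\in J\setminus T).\tag{14}$$

Next we make the $b_i$, $i\in T$, affinely independent while retaining (14). Let $r$ be the dimension of their affine hull at $p'$. Choose $W$ whose $d-r$ rows form a basis of $U_T(p')$, the first row being $u'$. Select $r+1$ indices of $T$ giving an affine basis, and put $\gamma_i:=0$ for them. By (11), at most $d-r-1$ indices remain. To these we assign distinct vectors $\gamma_i\in\{e_2,\dots,e_{d-r}\}$. The points $(b_i(p'),\gamma_i)$, $i\in T$, are then affinely independent.

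Since $(G_T)$ persists at $p'$, Lemma 6 applies there to $T\subseteq J$. For small $\varepsilon$, the points $(b_i(p^\varepsilon),\gamma_i)$ are still affinely independent, and $\gamma_i$ is an affine function of $b_i(p^\varepsilon)$. Hence the $b_i(p^\varepsilon)$, $i\in T$, are affinely independent. The first components of the $\gamma_i$ vanish, so (14) holds for $p^\varepsilon$, the first row $u^\varepsilon$ of $W^\varepsilon$, and the constant $c_1^\varepsilon$.

Finally, take $\lambda'$ in the unit simplex, close to $\lambda$ and with support $T$. Put $s':=B(p^\varepsilon)\lambda'$. By (14), every element of $\Lambda(p^\varepsilon,s')$ is supported in $T$, so it equals $\lambda'$. Now (7) and (8) give
$$H_{\lambda'}(p^\varepsilon)u^\varepsilon+\nabla^Tg(p^\varepsilon)\eta\in\hat\partial_y^2\varphi(p^\varepsilon,s')(u^\varepsilon).$$
Passing to the limit proves (a).

**Step 4: '$\supseteq$' in (b).** In case (i), apply (a) to $tv$ and let $t\downarrow0$. The case $\eta=0$ is trivial. So assume (ii) with $N\ne\emptyset$, and put $J:=N\cup R$. Define vectors in $\mathbb R^N$ by
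$$f_i:=e_i\ \ (i\in N),\qquad f_j:=-(C_{ij})_{i\in N}\ \ (j\in R).$$
Expand a vanishing convex combination of the $c_j$ in terms of the $a_i$ and normalize its coefficients. This gives $\lambda\in\Lambda$ with support in $J$ and $\sum_{j\in J}\lambda_jf_j=0$. In particular, $(G_J)$ holds at $\bar p$.

Choose a surjective linear map $P:\mathbb R^d\to\mathbb R^N$ vanishing on all $c_j$. Then $Pa_j=Kf_j$ for $j\in J$, where $K$ is the square matrix with columns $Pa_i$, $i\in N$. After invertible row operations,
$$P=\begin{pmatrix}P_1\\W\end{pmatrix},\qquad K=\begin{pmatrix}K_1\\0\end{pmatrix},$$
where $K_1$ has full row rank and either block may be absent. The rows of $W$ are independent and lie in $U_J(\bar p)$. Complete $K_1$ by rows $K_2$ to an invertible matrix, and apply Lemma 6 with $J'=J$ and $\gamma_j=K_2f_j$. The affine maps
$$\rho^\varepsilon(b):=\begin{pmatrix}K_1\\K_2\end{pmatrix}^{-1}\begin{pmatrix}P_1(b-\bar s)\\ \varepsilon^{-1}(W^\varepsilon b-c^\varepsilon)\end{pmatrix}$$
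satisfy $\rho^\varepsilon(b_j(p^\varepsilon))\to f_j$ for $j\in J$.

For $\delta\in(0,1)$ put
$$s^{\varepsilon,\delta}:=(1-\delta)B(p^\varepsilon)\lambda+\frac{\delta}{\#N}\sum_{i\in N}b_i(p^\varepsilon).$$
Fix $i\in N$. As $\varepsilon\downarrow0$, we have $\rho_i^\varepsilon(s^{\varepsilon,\delta})\to\delta/\#N$, whereas $\rho_i^\varepsilon(b_j(p^\varepsilon))$ has a nonpositive limit for every $j\in J\setminus\{i\}$. So for small $\varepsilon$, all elements of $\Lambda(p^\varepsilon,s^{\varepsilon,\delta})$ are positive on $N$. By (8),
$$\nabla^Tg(p^\varepsilon)\eta\in\hat\partial^2_y\varphi(p^\varepsilon,s^{\varepsilon,\delta})(0).$$
Let first $\varepsilon\downarrow0$ and then $\delta\downarrow0$. □

**Remark 8.** By [2, Theorem 5], the pairs satisfying (10) alone generate exactly the set (1). The correction to the chain rule is therefore (11). It is automatic if the active partial gradients are graphically linearly independent.

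Under the assumption of Theorem 7, a vector $w$ in (1) determines its pair $(\lambda,\eta)$ uniquely when $u\ne0$. Indeed, two such pairs give the solution $(\eta-\eta',u(\lambda-\lambda')^T)$ of (9) for $J=\{i\in I\mid\langle a_i,u\rangle=0\}$. Membership in (a) can thus be decided by solving one linear system, checking signs and counting.

We next consider moving sets $C(x):=\{y\mid h(x,y)\le0\}$ with $h$ of class $\mathcal C^2$. Put $\mathcal N(x,y):=N_{C(x)}(y)$, which is empty for $y\notin C(x)$. Let $I^h$ be the set of constraints active at $\bar p$. We give the index $0$ to the first component of the mapping $(0,h)$.

**Corollary 9.** *Let $\bar s\in\mathcal N(\bar p)$, and let the Mangasarian–Fromovitz condition with respect to $y$ hold at $\bar p$. Assume that $(0,h)$ satisfies $(G_{\{0\}\cup J})$ at $\bar p$ for every $J\subseteq I^h$ with $\bar s\in\operatorname{cone}\{\nabla_yh_i(\bar p)\mid i\in J\}$. Let $u\ne0$ and $\zeta:=\nabla_yh(\bar p)u$. Then $D^*\mathcal N(\bar p,\bar s)(u)$ consists of the vectors*
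$$\nabla\langle u,\nabla_y^Th(\cdot)\lambda\rangle(\bar p)+\nabla^Th(\bar p)\eta$$
*for which $\lambda\ge0$ and $\eta$ are supported in $I^h$, $\nabla_y^Th(\bar p)\lambda=\bar s$, and*
$$\lambda_i\zeta_i=0\ \ \forall i,\quad\eta_i\ge0\text{ if }\zeta_i>0,\quad\eta_i=0\text{ if }\zeta_i<0,\quad\#\{i\mid\lambda_i>0\text{ or }\eta_i<0\}\le d-1.$$

*Proof.* There is $\tau>0$ such that $\|\nabla_y^Th(p)\lambda\|\ge\tau\sum\lambda_i$ for all $p$ near $\bar p$ and all $\lambda\ge0$ supported in $I^h$. Take $g:=(0,\rho h)$ with $\rho\tau>\|\bar s\|+1$. Near $(\bar p,\bar s)$, every multiplier of $\varphi=\max_i g_i$ is then positive at the index $0$. Likewise, every multiplier of $\mathcal N$ has sum less than $\rho$. Hence the graphs of $\partial_y\varphi$ and $\mathcal N$ coincide locally. Theorem 7 applies, and the index $0$ occupies one of the $d$ places in (11). □

The value at $u=0$ follows in the same way from Theorem 7(b). Condition $(G_J)$ depends only on the differences $g_i-g_j$. So by Proposition 5, the independence assumption of Corollary 9 holds everywhere for generic $h$.

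Recall from [11] that $\bar y$ is a *fully stable* local minimizer of $\varphi(\bar x,\cdot)-\langle\bar s,\cdot\rangle$ if, after localization around $\bar y$, the minimizer is unique and depends Lipschitz continuously on $(x,s)$, as does the optimal value.

**Corollary 10.** *Under the assumption of Theorem 7, with $\bar p=(\bar x,\bar y)$, the point $\bar y$ is a fully stable local minimizer if and only if both of the following hold:*

1. *For every $J\subseteq I$ with $0\in\operatorname{conv}\{a_i\mid i\in J\}$, one has $A_J(\bar p)=\{0\}$ or $U_J(\bar p)=\{0\}$.*
2. *For every $\lambda\in\Lambda$, the matrix $\nabla^2_{yy}\langle\lambda,g\rangle(\bar p)$ is positive definite on $U_{\operatorname{supp}\lambda}(\bar p)$.*

*Proof.* By [11, Proposition 2.2 and Theorem 2.3], full stability is equivalent to the following two conditions on the elements $(w_x,w_y)\in\tilde\partial^2_y\varphi(\bar p,\bar s)(u)$:
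$$u=0,\ w_y=0\ \Rightarrow\ w_x=0;\qquad\quad u\ne0\ \Rightarrow\ \langle w_y,u\rangle>0.$$
The first says that no $\eta\ne0$ from Theorem 7(b) satisfies $\sum\eta_ia_i=0$. We show that this is equivalent to condition 1.

Suppose that condition 1 fails for $J$. Choose $\lambda\in\Lambda$ supported on an affinely independent subfamily of $(a_i)_{i\in J}$. Extend this subfamily to a maximal one, indexed by $T$. Then $\#T\le d$, and there is $j\in J\setminus T$. Take $\eta\in A_{T\cup\{j\}}(\bar p)$ with $\eta_j=1$. The pair $(\lambda,\eta)$ is admissible for every nonzero $v\in U_J(\bar p)$.

Conversely, assume condition 1 and let $\eta\ne0$ satisfy $\sum\eta_ia_i=0$. In case (i), the terms $\eta_i\langle a_i,v\rangle$ are nonnegative and hence zero. Then $\operatorname{supp}\lambda\cup\operatorname{supp}\eta$ violates condition 1. In case (ii), condition 1 shows that the $a_i$, $i\in N\cup R$, span $\mathbb R^d$. So the $a_i$, $i\in N$, are independent modulo $\operatorname{span}\{c_j\}$. This gives $\eta_i=\sum_{j\in R}C_{ij}\eta_j\ge0$ for $i\in N$, a contradiction.

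For $u\ne0$, (10) yields $\langle w_y,u\rangle\ge\langle u,\nabla_{yy}^2\langle\lambda,g\rangle(\bar p)u\rangle$, with equality if $\eta=0$. Under condition 1, the pair $(\lambda,0)$ is admissible for every nonzero $u\in U_{\operatorname{supp}\lambda}(\bar p)$. The second implication is therefore equivalent to condition 2. □

The first of the following examples shows that the failure of (1) cannot be removed by perturbation.

**Example 11.** Let $n=d=1$, $\varphi(x,y)=\max\{0,x+y^2/2\}$, $\bar p=0$ and $\bar s=0$. Both partial gradients vanish, so $\Lambda$ is the whole simplex. For $J=\{1,2\}$, the vectors of Definition 4 are $(0,0,1)$, $(1,0,1)$ and $(0,1,0)$. Hence Theorem 7 applies. By (11), the admissible pairs are $(e_1,(-t,t))$ and $(e_2,(t,-t))$ with $t\ge0$. Thus
$$\tilde\partial_y^2\varphi(0,0)(1)=(\mathbb R_+\times\{0\})\cup(\mathbb R_-\times\{1\}),$$
whereas (1) is the strip $\mathbb R\times[0,1]$.

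After a $\mathcal C^2$-small perturbation, the regular system $g_1=g_2$, $b_1=b_2$ still has a solution near $0$. By Remark 8, at this solution the pair $((\frac12,\frac12),0)$ generates an element of (1) that does not belong to $\tilde\partial^2_y\varphi$.

**Example 12.** Condition (3) alone permits no formula in terms of derivatives at the point, of any order. (See [4] for a related phenomenon in tilt stability.) Let $\varphi(x,y)=\max\{0,x+\kappa(y)\}$. For $\kappa=0$ we have $\tilde\partial_y^2\varphi(0,0)(1)=\{0\}$. Now let $\kappa(y)=e^{-1/y^2}$ with $\kappa(0)=0$, which has the same Taylor series. By (7) and (8),
$$(1,\kappa'(y))\in\hat\partial^2_y\varphi((-\kappa(y),y),0)(1)\quad\text{for }y>0.$$
Hence $(1,0)\in\tilde\partial_y^2\varphi(0,0)(1)$.

## 4 A formula for general maximum functions

We return to an arbitrary reducible $\theta$. Since $d$ vertices of the simplex span a face of dimension $d-1$, the bound (11) suggests the following construction.

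**Definition 13.** The *truncated second-order subdifferential* $\partial^2_{[d]}\theta(z,\lambda)(\zeta)$ consists of all limits of elements $\eta^k\in\hat\partial^2\theta(z^k,\lambda^k)(\zeta^k)$, where $(z^k,\lambda^k,\zeta^k)\to(z,\lambda,\zeta)$ and $\lambda^k$ lies in a face of $\partial\theta(z^k)$ of dimension less than $d$.

This object depends only on $\theta$ and $d$. Its elements can be approximated with unique multipliers.

**Lemma 14.** *Let $\theta$ be reducible, $B\in\mathbb R^{d\times m}$, $u\ne0$ and $\eta\in\partial^2_{[d]}\theta(z,\lambda)(B^Tu)$. Arbitrarily close to $(z,B,\lambda,\eta)$ there is $(z',B',\lambda',\eta')$ with*
$$\eta'\in\hat\partial^2\theta(z',\lambda')(B'^Tu),\qquad\{\mu\in\partial\theta(z')\mid B'\mu=B'\lambda'\}=\{\lambda'\}.$$

*Proof.* Pass to a member of the sequence in Definition 13, and replace $B$ by $B+u(\zeta^k-B^Tu)^T/\|u\|^2$. We may thus assume that $\eta\in\hat\partial^2\theta(z,\lambda)(B^Tu)$ and that $\lambda$ lies in a face $F$ of $G:=\partial\theta(z)$ with $\dim F<d$.

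There is a linear map $L:\mathbb R^m\to u^\perp$ that is injective on $\operatorname{par}F$. Adding a suitable small multiple of $L$ makes $B$ injective on $\operatorname{par}F$ without changing $B^Tu$. Then $\lambda$ is an extreme point of $G_0:=\{\mu\in G\mid B\mu=B\lambda\}$. By Straszewicz's theorem [16, Theorem 18.6], there is $\lambda^*$ arbitrarily close to $\lambda$ which is the unique minimizer on $G_0$ of some linear function $\langle e,\cdot\rangle$.

Let $\Pi$ be the orthogonal projection onto $u^\perp$, and put
$$f(\mu):=\langle B^Tu,\mu\rangle+\|\Pi B(\mu-\lambda)\|^2.$$
By (4), the set of minimizers of $f$ on $G$ is $G_0$. Almost every linear perturbation of $f$ has a unique minimizer on $G$, because the associated conjugate function is differentiable almost everywhere. So for $t\downarrow0$ we can choose $e^t\to e$ such that $f+t\langle e^t,\cdot\rangle$ has a unique minimizer $\lambda^t$ on $G$. All cluster points of $\lambda^t$ lie in $G_0$, and $\langle e^t,\lambda^t\rangle\le\langle e^t,\lambda^*\rangle$. Hence $\lambda^t\to\lambda^*$, and
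$$\zeta^t:=\nabla f(\lambda^t)+te^t\to B^Tu,\qquad B_t:=\Pi B+\frac{u(\zeta^t)^T}{\|u\|^2}\to B.$$

We have $B_t^Tu=\zeta^t$, and $\lambda^t$ minimizes $\langle\zeta^t,\cdot\rangle$ on $G$. If $\mu\in G$ and $B_t\mu=B_t\lambda^t$, then $\Pi B(\mu-\lambda^t)=0$ and $\langle\zeta^t,\mu-\lambda^t\rangle=0$. The quadratic function $f+t\langle e^t,\cdot\rangle$ therefore has the same value at $\mu$ and $\lambda^t$, so $\mu=\lambda^t$.

Take $z':=z$, $B':=B_t$ and $\lambda':=\lambda^t$. A suitable $\eta'$ exists by (4), since $Q_z$ is continuous and the tangent cone mapping of a convex set is inner semicontinuous. □

**Theorem 15.** *Let $\theta:\mathbb R^m\to\mathbb R$ be convex and reducible, and let $g$ be of class $\mathcal C^\infty$. There is a residual set $\mathcal Q$ of parameters $q$ such that, with $g$ replaced by $g^q$ for any $q\in\mathcal Q$,*
$$\tilde\partial_y^2\varphi(p,s)(u)=\bigcup_{\lambda\in\Lambda(p,s)}\Big[H_\lambda(p)u+\nabla^Tg(p)\,\partial^2_{[d]}\theta(g(p),\lambda)(B(p)^Tu)\Big]\tag{15}$$
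*for all $(p,s)\in\operatorname{gr}\partial_y\varphi$ and all $u\ne0$. If $\theta$ and $g$ are semialgebraic, then $\mathcal Q$ can also be chosen of full measure. The inclusion '$\subseteq$' holds for $u\neq0$ and every $\mathcal C^2$ mapping that is jointly nondegenerate at $p$.*

*Proof.* We begin with the last assertion. Let $w^k\in\hat\partial_y^2\varphi(p^k,s^k)(u^k)$ with $(p^k,s^k,u^k,w^k)\to(p,s,u,w)$. Put $z^k:=g(p^k)$ and $\zeta^k:=B(p^k)^Tu^k$. Choose an extreme point $\lambda^k$ of the compact convex set $\Lambda(p^k,s^k)$. By (5),
$$w^k=H_{\lambda^k}(p^k)u^k+\nabla^Tg(p^k)\eta^k,\qquad\eta^k\in\hat\partial^2\theta(z^k,\lambda^k)(\zeta^k).\tag{16}$$
Let $F^k$ be the face of $\partial\theta(z^k)$ having $\lambda^k$ in its relative interior. By extremality, $B(p^k)$ is injective on $\operatorname{par}F^k$. By (4), $\langle\zeta^k,\cdot\rangle$ is constant on $F^k$, so $B(p^k)\operatorname{par}F^k\subseteq(u^k)^\perp$. Thus $\dim F^k<d$ for large $k$.

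To bound $\eta^k$, take a reduction at $g(p)$ and write $\lambda^k=\nabla\ell_{\mu^k}(z^k)$ as in (2). Near $z^k$, the graph of $\partial\theta$ contains $(z',\nabla\ell_{\mu^k}(z'))$ whenever $\Xi(z')=\Xi(z^k)$. Testing the Fréchet normal $(\eta^k,-\zeta^k)$ along this manifold gives
$$\eta^k=\nabla^2\ell_{\mu^k}(z^k)\zeta^k+\nabla^T\Xi(z^k)\nu^k$$
for some $\nu^k$. Since $\nabla(\Xi\circ g)(p)$ is surjective, (16) shows that $\nu^k$ is bounded. Passing to a subsequence in (16) proves '$\subseteq$'.

Next we show that joint nondegeneracy is generic. By (2), the set $\{z\mid\dim\partial\theta(z)=k\}$ coincides near each of its points $z$ with $\Xi^{-1}(0)$. It is therefore a smooth manifold with normal space $\operatorname{par}\partial\theta(z)$, and (3) expresses transversality to these manifolds. By parametric transversality, the set $\mathcal Q_0$ of parameters $q$ for which $g^q$ satisfies (3) everywhere has full measure. Its complement is the projection of a closed set of pairs $(q,p)$, hence a countable union of compact null sets. So $\mathcal Q_0$ is also residual.

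For the reverse inclusion we use a category argument in the spirit of Fort [3]. Write $\varphi^q:=\theta\circ g^q$ and $\Gamma^q:=\operatorname{gr}\partial_y\varphi^q$. Let $O$ range over the open balls with rational center and radius in the space of quadruples $(p,s,u,w)$. Let $\mathcal Q_O$ be the set of $q$ for which $O$ contains a quadruple such that $g^q$ is jointly nondegenerate at $p$ and $w\in\hat\partial_y^2\varphi^q(p,s)(u)$.

We claim that $\mathcal Q_O$ is open. Let $q$ and $(p,s,u,w)$ be as just described, and let $q^k\to q$. Limits of points of $\Gamma^{q^k}$ lie in $\Gamma^q$. Conversely, let $(p',s')\in\Gamma^q$ be near $(p,s)$, and take a reduction at $g^q(p')$. By (3) and the implicit function theorem, there are $p^k\to p'$ with $\Xi(g^{q^k}(p^k))=0$. Keeping $\mu$ fixed in (2), we get points of $\Gamma^{q^k}$ tending to $(p',s')$. Thus $\Gamma^{q^k}$ converges to $\Gamma^q$ near $(p,s)$.

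By [17, Theorem 6.11], some $\mathcal C^1$ function $\psi$ with $\nabla\psi(p,s)=(w,-u)$ attains its maximum over $\Gamma^q$ only at $(p,s)$. Its maximizers over $\Gamma^{q^k}$ within a small closed ball around $(p,s)$ converge to $(p,s)$. For large $k$, the gradients of $\psi$ at these maximizers are Fréchet normals to $\Gamma^{q^k}$. Hence $q^k\in\mathcal Q_O$ for large $k$, which proves the claim.

The boundary of an open set is nowhere dense, so
$$\mathcal Q:=\mathcal Q_0\setminus\bigcup_O\operatorname{bd}\mathcal Q_O$$
is residual. For semialgebraic data each $\mathcal Q_O$ is semialgebraic, by the Tarski–Seidenberg theorem, and its boundary is a null set.

Finally, let $q\in\mathcal Q$, and let $w$ belong to the right-hand side of (15) for $g^q$, with associated $\lambda$ and $\eta$. Let $O$ contain $(p,s,u,w)$. Take $(z',B',\lambda',\eta')$ from Lemma 14, and choose $q'$ near $q$ with
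$$g^{q'}(p)=z',\qquad\nabla^T_yg^{q'}(p)=B'.$$
This does not alter second derivatives, and (3) persists. The multiplier for $B'\lambda'$ is unique, so (5) gives
$$H_{\lambda'}(p)u+\nabla^Tg^{q'}(p)\eta'\in\hat\partial^2_y\varphi^{q'}(p,B'\lambda')(u).$$
Hence $q$ lies in the closure of $\mathcal Q_O$. As it does not lie on the boundary, $q\in\mathcal Q_O$. Since $O$ can be taken arbitrarily small, $w\in\tilde\partial_y^2\varphi^q(p,s)(u)$. □

**Remark 16.** Unlike Theorem 7, Theorem 15 does not treat $u=0$, and it provides no rank test for exactness at a given point.

We conclude with a maximum over an infinite index set.

**Example 17.** Let $\theta$ be the maximum eigenvalue on a space of symmetric matrices. Near a matrix whose largest eigenvalue has multiplicity $k$, there is a smooth submersion into the symmetric $k\times k$ matrices which preserves the $k$ largest eigenvalues (see [1, Example 3.140]). Splitting its values into trace and traceless parts shows that $\theta$ is reducible.

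The subgradients of $\theta$ are the positive semidefinite matrices of trace one with range in the leading eigenspace. The smallest face containing a subgradient of rank $r$ has dimension $r(r+1)/2-1$. So, for generic smooth matrix families and $u\ne0$, the exact chain rule is obtained from (1) by allowing in the definition of $\partial^2\theta$ only subgradients whose rank satisfies
$$\frac{r(r+1)}2\le d.$$
This is a second-order counterpart of Pataki's rank bound [15]. For $d\le2$, only multipliers of rank one contribute, whatever the multiplicity and the number of parameters.
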